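# Exploration Scavenging from Forgotten Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford, Strehl and Wortman showed that the log of a system rotating through $K$ known deterministic policies can be used to evaluate any policy that always copies one of them. We determine what is lost when the $K$ policies are no longer known. We assume that each ran for $m$ rounds on a fixed schedule, and that inputs come from a finite set with known probabilities $p_x$. As $K\to\infty$ and $\max_x p_x\to0$, the minimax absolute error is

$$\frac12\sum_x p_x\,f(\Delta_x^2/K)+o(1),\qquad\text{where}\quad\int_0^{\Delta_x}\operatorname{arsinh}\Big(\frac{2u}{Kmp_x}\Big)\,du=\ln\frac1{p_x},$$

uniformly in $m$. Here $f$ is a single decreasing function, defined by an extremal problem for Laguerre polynomials. With $n$ equally likely inputs and $K\to\infty$, even $n^{0.99}$ rounds per policy are asymptotically worthless in the worst case. If also $K/\ln^2n\to\infty$, a fixed error $\epsilon\in(0,1/2)$ takes $(f^{-1}(2\epsilon)+o(1))\,n/\ln n$ rounds per policy. With known policies, $\lceil1/\epsilon^2\rceil$ suffice.

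## 1. Introduction

In the contextual bandit problem, a system sees an input, takes an action, and learns the reward of that action alone. Such systems leave large logs, and it is natural to use these logs to judge policies that were never run. The usual method requires the logged actions to have been randomized with known probabilities.

Exploration scavenging (Langford, Strehl & Wortman, 2008) removes the need for randomization when actions do not depend on the current input. Section 3.4 of that paper extends the method to a system that rotates through $K$ *known* policies, each of which may depend on the input. Any policy $h$ that copies one of them on every input can then be evaluated, with an error that does not depend on the number of inputs.

In this paper, we ask how much of that result survives without the word "known." Logs often outlive the code that produced them. An analyst may be sure that some retired policy agrees with $h$ on each input, yet be unable to say which one, or how many. The number matters, because an input on which many policies agree with $h$ is overrepresented among the useful rounds.

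We first prove an impossibility result, which needs only two actions and noiseless binary rewards. We then give an estimator for a known input distribution. Our main result, Theorem 6, shows that the two bounds meet when the policies run equally long, $K$ is large, and no single input is likely. It gives the formula in the abstract for each such input distribution, with no relation assumed between $K$, $m$ and the input probabilities.

The formula has a simple reading. Let $N_x$ be the number of policies that agree with $h$ on $x$. The log lets us weight input $x$ by a polynomial in $N_x$ of degree about $\Delta_x$ that vanishes at zero. The error measures how far the best such polynomial is from the constant $1$ on $\{1,\dots,K\}$. In Section 4 we convert this into the length of log that an advertising system needs.

The closest work on policy evaluation is that of Strehl et al. (2010). They allow unknown deterministic policies and bound the error in terms of the accuracy of a fitted propensity model. Agarwal et al. (2017) and Kallus et al. (2021) study variance and efficiency with several logging policies. The difficulty caused by unknown propensities goes back to Robins and Ritov (1997). For $n$ inputs and $T$ samples, Zeng et al. (2024) prove a squared-error lower bound of order $1/T+n^2/(T\ln T)^2$ when $n\lesssim T\ln T$, and Tan and Syrgkanis (2026) report a matching estimator. Those rates concern the worst unknown input distribution and hold up to constants that depend on a fixed overlap. Here the overlap $1/K$ vanishes, and we find the limiting error itself.

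Our problem is a relative of lossy population recovery (Dvir et al., 2012; De et al., 2017). Polyanskiy et al. (2017) determine its risk in high dimension up to logarithmic factors, and the decay rate $e^{-c/2}$ of our $f(c)$ corresponds to their bounds. We borrow the duality between estimators and pairs of priors from this literature, where it holds in general up to constant factors (Polyanskiy & Wu, 2019). Related estimation problems have been treated with Laguerre polynomials (Orlitsky et al., 2016; Jana et al., 2020) and discrete Chebyshev polynomials (Wu & Yang, 2018). The polynomial problem itself is that of approximate inclusion–exclusion, whose $\sqrt K$ scale is due to Linial and Nisan (1990). To our knowledge, the exact limit and the equation for $\Delta_x$, which covers every growth rate of $K$, are new.

## 2. The Setting

Let $\mathcal X$ be a finite input space and $\mathcal A$ a set of at least two actions. On each round the world independently draws $(x_t,\vec r_t)\sim D$, with rewards in $[0,1]$. Input $x$ has probability $p_x>0$.

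There are $K$ exploration policies $\pi_1,\dots,\pi_K:\mathcal X\to\mathcal A$. A schedule $i_1,\dots,i_T$, fixed in advance, uses each index $m$ times, so $T=Km$. On round $t$ the system plays $a_t=\pi_{i_t}(x_t)$ and logs $(i_t,x_t,a_t,r_{t,a_t})$.

We wish to estimate $V_D(h)=\mathbb E[r_{h(x)}]$ for a given $h:\mathcal X\to\mathcal A$. Put
$$N_x=|\{i:\pi_i(x)=h(x)\}|,$$
and call $h$ *covered* if $N_x\ge1$ for every $x$. An estimator receives the log, $h$, and the distribution $\vec p$. It does not receive the policies $\pi_i$. The minimax error is
$$R(\vec p,K,m)=\inf_{\hat V}\ \sup\ \mathbb E\,|\hat V-V_D(h)|,$$
where the supremum is over all $D$ with input distribution $\vec p$ and all $\pi_1,\dots,\pi_K$ that cover $h$. Our bounds do not depend on $h$ or $\mathcal A$.

Always answering $1/2$ shows that $R\le1/2$. If the policies were known, we could choose $i(x)$ with $\pi_{i(x)}(x)=h(x)$ and use the scavenging estimator
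$$\frac1m\sum_t r_{t,a_t}\,I(i_t=i(x_t)).\tag{1}$$
It is unbiased and has variance at most $1/m$.

### 2.1. What the Log Reveals About One Input

Fix an input of probability $p$ on which $N$ policies agree with $h$. Each policy meets this input at least once with probability $\rho=1-(1-p)^m$, independently of the others. Let $S\sim\mathrm{Bin}(K,\rho)$ count the policies that meet it, and let $H$ count those among them that agree with $h$. Given $S=s$, the law of $H$ is
$$A_s(N,u)=\binom Nu\binom{K-N}{s-u}\Big/\binom Ks,\qquad 0\le N\le K,\quad 0\le u\le s.$$
We regard $A_s$ as a matrix. For functions on $\{0,\dots,s\}$ or $\{0,\dots,K\}$, the symbol $\|\cdot\|$ denotes the Euclidean norm.

For $0\le j\le s$, the discrete Chebyshev polynomial of degree $j$ is
$$Q_j(u;s)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}i\binom ui\Big/\binom si.\tag{2}$$
These are the Hahn polynomials with both parameters zero. They are orthogonal on $\{0,\dots,s\}$, with
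$$\|Q_j(\cdot\,;s)\|^2=\frac{s+1}{(2j+1)\gamma_j(s)},\qquad\gamma_j(s)=\prod_{i=1}^j\frac{s+1-i}{s+1+i}\tag{3}$$
(Koekoek et al., 2010, Section 9.5). Let $\phi_j^s$ be $Q_j(\cdot\,;s)$ divided by its norm.

For $0\le j,s\le K$, define
$$\sigma_j(s)=\frac{\gamma_j(s)}{\gamma_j(K)},\qquad\kappa_j=\kappa_j(p,K)=\mathbb E\,\sigma_j(S),$$
and set $\kappa_{K+1}=0$. The product formula shows that $\sigma_j(s)$ is nonincreasing in $j$, nondecreasing in $s$, and zero exactly when $j>s$.

The following diagonalization is classical; compare Diaconis et al. (2008).

**Lemma 1** *For $0\le j\le s\le K$,*
$$A_s\phi_j^s=\sqrt{\tfrac{K+1}{s+1}\,\sigma_j(s)}\;\phi_j^K.$$

**Proof:** For $i\le s$, a uniform $i$-subset of a uniform $s$-subset of the policies is itself uniform. Hence $\mathbb E[\binom Hi\mid S=s]/\binom si=\binom Ni/\binom Ki$. By (2), $A_sQ_j(\cdot\,;s)=Q_j(\cdot\,;K)$. Now normalize using (3). ∎

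Finally, for a real polynomial $P$ and $0\le d\le K$, let
$$\operatorname{err}_K(P)=\max_{N\in\{1,\dots,K\}}|P(N)|,\qquad\mathcal E_K(d)=\min\{\operatorname{err}_K(P):\deg P\le d,\ P(0)=1\}.$$
Then $\mathcal E_K(d)\le1$, and $\mathcal E_K(d)=0$ exactly when $d=K$.

## 3. Evaluating Policies

We prove a lower bound and an upper bound, both at finite sample sizes and both in terms of the numbers $\kappa_j$. We then find the limit of $\mathcal E_K(d)$, and last the degree at which the two bounds meet.

### 3.1. An Impossibility Result

The first theorem says that when the $\kappa_{d+1}$ are small, no estimator does appreciably better than polynomials of degree $d$. We allow the construction to use only $K_x$ of the policies at input $x$.

**Theorem 2** *For any integers $0\le d_x\le K_x\le K$ with $K_x\ge1$, let $\Sigma=\sum_x(K_x+1)\,\kappa_{d_x+1}(p_x,K_x)$. Then*
$$R(\vec p,K,m)\ge\frac12\sum_xp_x\,\mathcal E_{K_x}(d_x)-\frac32\Sigma^{1/3}-\frac12\sqrt{\max_xp_x}.$$
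*This holds even if rewards are binary and determined by the input and action.*

**Proof:** The claim is trivial unless $0<\Sigma<1$. Let $\eta=\Sigma^{1/3}$. We construct two priors, labeled $+$ and $-$, each independent across inputs.

Fix $x$, and fix an action other than $h(x)$ to serve as its default. All actions other than $h(x)$ have reward zero, and policies with index above $K_x$ play the default. While discussing this input, write $K,d$ for $K_x,d_x$.

Suppose $d<K$. The number $\mathcal E_K(d)$ is the sup-norm distance on $\{1,\dots,K\}$ from the constant $1$ to the span of $N,\dots,N^d$. By linear programming duality, there are $w_1,\dots,w_K$ with
$$\sum_{N\ge1}|w_N|=1,\qquad\sum_{N\ge1}w_N=\mathcal E_K(d),\qquad\sum_{N\ge1}w_NN^i=0\quad(1\le i\le d).$$
Set $w_0=-\mathcal E_K(d)$. Then $w$ is orthogonal to $\phi_0^K,\dots,\phi_d^K$, and $\|w\|^2\le2$.

Under prior $\pm$, draw $(N,y)\in\{1,\dots,K\}\times\{-1,1\}$ with probability
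$$\frac{1-\eta}2\big(|w_N|\pm y\,w_N\big)+\frac\eta{2K}.$$
If instead $d=K$, draw $(N,y)$ uniformly under both priors. In either case, let a uniformly random set of $N$ of the $K$ policies play $h(x)$, and let the rest play the default. Give $h(x)$ the reward $(1+y)/2$. Every resulting instance covers $h$.

Under prior $\pm$, the value $V_D(h)$ has mean $\frac12\pm\tau$, where
$$\tau=\frac{1-\eta}2\sum_xp_x\,\mathcal E_{K_x}(d_x).$$
Its standard deviation is at most $\frac12\sqrt{\max_xp_x}$.

We next compare the logs. Condition on the input sequence, which has the same law under both priors. The observations at different inputs are then independent, and inputs with $d=K$ look the same under both priors.

Take an input with $d<K$ that was met by $s$ of its $K$ policies. The log shows which of these agree with $h$, and it shows $y$ if at least one does. Given their number $u$ and the value $y$, the agreeing set is uniform under both priors. The probability of $u=0$ is the same under both.

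For $u\ge1$, the two probabilities of $(u,y)$ differ by $(1-\eta)\,y\,(A_s^\top w)(u)$, because $A_s(0,u)=0$. Each of them is at least
$$\frac\eta{2K}\sum_{N=0}^KA_s(N,u)=\frac\eta{2K}\cdot\frac{K+1}{s+1}\ge\frac\eta{2(s+1)}.$$
So the $\chi^2$ divergence at this input, and hence the KL divergence, is at most
$$\frac{4(s+1)}\eta\|A_s^\top w\|^2=\frac{4(K+1)}\eta\sum_{d<j\le s}\sigma_j(s)\langle w,\phi_j^K\rangle^2\le\frac{8(K+1)}\eta\,\sigma_{d+1}(s).$$
The equality is Lemma 1.

Sum over inputs and average over the input sequence. The KL divergence between the two laws of the log is at most $8\Sigma/\eta=8\eta^2$. By Pinsker's inequality, their total variation distance is at most $2\eta$.

Any estimate satisfies $|\hat V-\frac12-\tau|+|\hat V-\frac12+\tau|\ge2\tau$. Its error, averaged over the two priors, is therefore at least
$$\tau(1-2\eta)-\tfrac12\sqrt{\max_xp_x}.$$
Since $\sum_xp_x\mathcal E_{K_x}(d_x)\le1$, the theorem follows. ∎

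For example, take $K=2$ and $n$ equally likely inputs. Then $\mathcal E_2(1)=1/3$ and $\kappa_2=\rho^2$, so the error is at least $1/6-o(1)$ while $m=o(\sqrt n)$. Unlike the counterexample of Langford et al. (2008, Theorem 1), this one has $h$ covered on every input.

### 3.2. A Technique for Policy Evaluation

We now use Lemma 1 in the other direction, to turn polynomials into an estimator.

**Theorem 3** *Suppose $\max_xp_x\le1/2$. For each $x$, let $P_x$ be a polynomial of degree at most $d_x\le K$ with $P_x(0)=1$. Then*
$$R(\vec p,K,m)\le\frac12\sum_xp_x\operatorname{err}_K(P_x)+\Bigg(2\sum_{x:\,d_x\ge1}\frac{p_x^2\,\|P_x\|^2}{\kappa_{d_x}(p_x,K)}\Bigg)^{1/2},$$
*where the norms are taken on $\{0,\dots,K\}$.*

**Proof:** Fix $x$ and drop the subscript. If $d=0$, set $G=0$. Otherwise, for each $s\ge d$, expand $P$ in the $\phi_j^K$ and apply Lemma 1. This gives a function $g_s$ with
$$A_sg_s=P,\qquad\|g_s\|^2\le\|P\|^2/\sigma_d(s).$$
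Evaluating at $N=0$ shows that $g_s(0)=1$. Define
$$G=\frac{\sigma_d(S)}{\kappa_d}\big(1-g_S(H)\big),$$
with $G=0$ when $S<d$.

In all cases $\mathbb EG=1-P(N)$, and $G=0$ whenever $H=0$. For $d\ge1$, the inequality $(g_s(0)-g_s(u))^2\le2\|g_s\|^2$ gives
$$\mathbb EG^2\le2\|P\|^2/\kappa_d.\tag{4}$$

Let $\hat r_x$ be the reward on the first round with input $x$ and action $h(x)$. If there is no such round, then $G_x=0$ and $\hat r_x$ is not needed. The estimator is
$$\hat V=\frac12+\sum_xp_x\big(\hat r_x-\tfrac12\big)G_x.\tag{5}$$

Write $\bar r_x=\mathbb E[r_{h(x)}\mid x]$ and $Z_x=p_x(\bar r_x-\frac12)G_x$. Given the input sequence, the $G_x$ are fixed and the $\hat r_x$ are independent. So $\hat V$ has conditional mean $\frac12+\sum_xZ_x$ and conditional variance at most $\frac14\sum_xp_x^2G_x^2$. Its bias is $-\sum_xp_x(\bar r_x-\frac12)P_x(N_x)$. Since $N_x\ge1$, this is bounded in absolute value by the first term of the theorem.

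It remains to control the dependence among the $Z_x$. We use the tensorization of maximal correlation (Witsenhausen, 1975), which is elementary here. The variable $Z_x$ is a function of the indicators $I(x_t=x)$. Standardize them, and let $\xi_{x,B}$ be their product over a set $B$ of rounds. These products form an orthonormal basis for such functions.

Put $b_x=\sqrt{p_x/(1-p_x)}\le1$. For $x\ne x'$,
$$\mathbb E\,\xi_{x,B}\,\xi_{x',B'}=(-b_xb_{x'})^{|B|}\,I(B=B').$$
Thus $|\operatorname{Cov}(Z_x,Z_{x'})|\le b_xb_{x'}\sqrt{\operatorname{Var}Z_x\operatorname{Var}Z_{x'}}$. Since $\sum_xb_x^2\le2$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\sum_xZ_x\le3\sum_x\operatorname{Var}Z_x\le\frac34\sum_xp_x^2\,\mathbb EG_x^2.$$
Hence $\operatorname{Var}\hat V\le\sum_xp_x^2\,\mathbb EG_x^2$, and (4) completes the proof. ∎

### 3.3. The Error Curve

Let $L_N(t)=\sum_{i=0}^N\binom Ni(-t)^i/i!$ be the Laguerre polynomials. We use three standard facts about the functions $\mathcal L_N(t)=e^{-t/2}L_N(t)$ (Szegő, 1975). They form an orthonormal basis of $L^2(0,\infty)$. They are bounded by $1$ in absolute value. They satisfy $\mathcal D\mathcal L_N=(N+\frac12)\mathcal L_N$, where $\mathcal Dv=-(tv')'+tv/4$.

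For $0<c<\infty$ and a real, possibly signed, $\mu\in L^2[0,c]$, put $F_\mu(N)=\int_0^cL_N(t)\mu(t)\,dt$. Define
$$f(c)=\inf\Big\{\sup_{N\ge1}|F_\mu(N)|\ :\ \mu\in L^2[0,c],\ F_\mu(0)=1\Big\},\tag{6}$$
with $f(0)=1$ and $f(\infty)=0$.

**Lemma 4** *The function $f$ is continuous and strictly decreasing on $[0,\infty]$. For an absolute constant $C$ and all $0<c<\infty$,*
$$\frac{e^{-c/2}}{C(1+c)}\le f(c)\le\frac1{\sinh(c/2)}.\tag{7}$$
*If $K\to\infty$ and $d^2/K\to c\in(0,\infty)$, then $\mathcal E_K(d)\to f(c)$. Moreover, for each $\epsilon>0$ there are polynomials $P$ of degree at most $d$ with $P(0)=1$, $\|P\|=O(1)$, and $\operatorname{err}_K(P)\le f(c)+\epsilon$ for all large $K$.*

**Proof:** *Step 1: the bounds (7).* Take $\mu(t)=e^{-t}/(1-e^{-c})$. For $N\ge1$, orthogonality gives
$$\Big|\int_0^cL_Ne^{-t}\,dt\Big|=\Big|\int_c^\infty L_Ne^{-t}\,dt\Big|\le2e^{-c/2},$$
which proves the upper bound.

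For the lower bound, translate a fixed smooth, nonnegative, nonzero bump to get a function $v$ supported in $(c,c+1)$. Let $v_N=\langle v,\mathcal L_N\rangle$. Then $v_0=\Omega(e^{-c/2})$. Integration by parts gives
$$\sum_N(N+\tfrac12)^2v_N^2=\int(\mathcal Dv)^2=O((1+c)^2),$$
so $\sum_N|v_N|=O(1+c)$ by Cauchy–Schwarz.

For any $\mu$ in (6), Parseval's identity gives $\sum_Nv_NF_\mu(N)=\int v\mu e^{t/2}\,dt=0$. Therefore
$$v_0\le\sup_{N\ge1}|F_\mu(N)|\cdot\sum_{N\ge1}|v_N|,$$
which proves the lower bound.

*Step 2: continuity on $(0,\infty)$.* Clearly $f$ is nonincreasing there. For $0<\theta<1$, the definition of $L_N$ gives $L_N(\theta t)=\mathbb E\,L_B(t)$ with $B\sim\mathrm{Bin}(N,\theta)$. Replacing $\mu(t)$ by $\mu(t/\theta)/\theta$ therefore replaces $F_\mu(N)$ by $\mathbb E F_\mu(B)$.

For $N\ge1$ we have $\Pr(B=0)\le1-\theta$. So a supremum $b\le1$ in (6) becomes at most $1-\theta+\theta b$. Starting from large $c$, this shows that $f<1$ on $(0,\infty)$. It then shows that
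$$f(c)\le f(\theta c)\le1-\theta+\theta f(c)$$
for every $c\in(0,\infty)$, which gives continuity.

*Step 3: from $\mu$ to polynomials.* Let $I_j=[\,j^2/(K+1),\,(j+1)^2/(K+1))$. To the step function with value $\mu_j$ on $I_j$, for $0\le j\le d$, associate
$$P=\sum_{j\le d}|I_j|\,\mu_j\,Q_j(\cdot\,;K).$$
Every polynomial of degree at most $d$ arises in this way. By (3),
$$\|P\|^2=\sum_{j\le d}|I_j|\,\mu_j^2/\gamma_j(K).\tag{8}$$

When $d^2=O(K)$, the following hold uniformly over $j\le d$ and $t\in I_j$, for each fixed $N$:
$$1/\gamma_j(K)=e^t+o(1),\qquad Q_j(N;K)=L_N(t)+o(1).\tag{9}$$
The first follows by taking logarithms in (3). For the second, only the terms $i\le N$ contribute to (2), and
$$\binom ji\binom{j+i}i\Big/\binom Ki=\frac1{i!}\prod_{r=0}^{i-1}\frac{j(j+1)-r(r+1)}{K-r}=\frac{t^i}{i!}+o(1).$$

Given $\mu$ as in (6), choose such step functions converging to $\mu$ in $L^2$. By (8) and (9), their polynomials satisfy $P(N)\to F_\mu(N)$ for each $N$, and
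$$\|P\|^2\to\int\mu^2e^t\,dt=\sum_NF_\mu(N)^2.$$
Pointwise convergence together with convergence of norms implies convergence in norm. So the vector $(P(0),\dots,P(K))$, padded with zeros, converges to $F_\mu$ in norm, and hence uniformly. Dividing by $P(0)\to1$ proves the last claim of the lemma. In particular, $\limsup\mathcal E_K(d)\le f(c)$.

*Step 4: from polynomials to $\mu$.* Let $P$ attain $\mathcal E_K(d)$, so that $|P|\le1$ on $\{0,\dots,K\}$. Fix $\eta>0$. Since $f(\eta^2)<1$, Step 3 supplies polynomials $W$ of degree at most $\eta\sqrt K$ with $W(0)=1$, $\operatorname{err}_K(W)\le1$ and $\|W\|=O(1)$.

The product $PW$ has bounded norm, equals $1$ at zero, and satisfies $\operatorname{err}_K(PW)\le\mathcal E_K(d)$. By (8), its step function is bounded in $L^2$. Take a subsequence that attains $\liminf\mathcal E_K(d)$ and along which these step functions converge weakly. Their limit $\mu$ is supported on $[0,(\sqrt c+\eta)^2]$.

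By (9), $(PW)(N)\to F_\mu(N)$ for each $N$. Hence $f((\sqrt c+\eta)^2)\le\liminf\mathcal E_K(d)$. Letting $\eta\to0$ gives $\mathcal E_K(d)\to f(c)$.

*Step 5: the remaining properties.* Multiplying optimal polynomials shows that
$$f\big((\sqrt c+\sqrt{c'})^2\big)\le f(c)f(c')<f(c)$$
for $c,c'\in(0,\infty)$. So $f$ is strictly decreasing. Continuity at $\infty$ follows from (7).

For continuity at $0$, we use the argument of Nisan and Szegedy (1994). Let $P$ be optimal and let $b=\max_{[0,K]}|P'|$. Markov's inequality for polynomials gives
$$b\le\frac{2d^2}K\max_{[0,K]}|P|\le\frac{2d^2}K\Big(1+\frac b2\Big).$$
Since $P(1)\ge1-b$, we obtain $f(c)\ge1-2c/(1-c)$ for $c<1$. ∎

### 3.4. The Exact Error

Theorem 3 can afford degree $d$ at an input when $\kappa_d$ is much larger than $p$. Theorem 2 rules out higher degrees when $(K+1)\kappa_{d+1}$ is much smaller than $p$. We now locate the crossing.

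For $0<p<1$, write
$$\ell=\ln\frac1p,\qquad\lambda=Kmp,\qquad J(d)=\int_0^d\operatorname{arsinh}(2u/\lambda)\,du.$$
Define the *effective degree* $\Delta$ by $J(\Delta)=\ell$, and let $\Delta_x$ be its value at $p=p_x$. The function $J$ is convex and increasing, with $J(0)=0$. Integrating $z/\sqrt{1+z^2}\le\operatorname{arsinh}z\le z$ gives $\lambda\ell\le\Delta^2\le\lambda\ell+\ell^2$. That is,
$$mp\ell\ \le\ \Delta^2/K\ \le\ mp\ell+\ell^2/K.\tag{10}$$

Both $\kappa_d$ and $\Delta$ make sense for real $m>0$, and both are nondecreasing in $m$. Also, $\Delta$ is continuous in $m$ and tends to zero with $m$.

**Lemma 5** *Suppose $p\to0$ and $K\to\infty$, with $K\le\ell^{5/2}$, $mp=O(1/\ell)$, and integers $1\le d=O(\sqrt K)$. Then*
$$\kappa_d\ge e^{-J(d)-o(\ell)},\qquad\kappa_{d+1}\le e^{-J(d)+o(\ell)}.$$

**Proof:** For $j\ge1$, the beta integral gives $\gamma_j(s)=j\binom sj\int_0^1u^{j-1}(1-u)^{s+1}\,du$. Averaging over $S$,
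$$\kappa_j=\frac{j\binom Kj\rho^j}{\gamma_j(K)}\int_0^1u^{j-1}(1-u)^{j+1}(1-\rho u)^{K-j}\,du.$$

Let $j\in\{d,d+1\}$. The assumptions give $\gamma_j(K)=\Theta(1)$, $\binom Kj=\Theta(K^j/j!)$ and $\rho=mp\,(1+O(1/\ell))$. Both $j/\ell$ and $K/\ell^2$ are $O(\sqrt\ell)$. So, uniformly in $u$,
$$(K\rho)^j=\lambda^je^{O(\sqrt\ell)},\qquad(1-\rho u)^{K-j}=e^{-\lambda u+O(\sqrt\ell)}.$$
Put $\psi(u)=\big(e\lambda u(1-u)/d\big)^de^{-\lambda u}$. By Stirling's formula,
$$\kappa_d=e^{o(\ell)}\int_0^1\psi(u)\,\frac{1-u}u\,du,\qquad\kappa_{d+1}=e^{o(\ell)}\,\lambda\int_0^1\psi(u)(1-u)^2\,du.\tag{11}$$

Define $q\in(0,1)$ by $\lambda/d=1/q-q$. The concave function $\ln\psi$ is maximized at $u^*=q/(1+q)<1/2$, and
$$-\ln\psi(u^*)=d\Big(\ln\frac{1+q}{1-q}-q\Big)=d\operatorname{arsinh}\frac{2d}\lambda-\frac{\sqrt{\lambda^2+4d^2}-\lambda}2=J(d).$$
Since eventually $\lambda\le K=e^{o(\ell)}$, the bound on $\kappa_{d+1}$ follows.

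On $[(1-\frac1{2d})u^*,u^*]$ we have $\psi(u)\ge\psi(u^*)/2$ and $(1-u)/u\ge1/(2u^*)$. So the first integral in (11) is at least $\psi(u^*)/(8d)$, which gives the bound on $\kappa_d$. ∎

We can now prove the main result.

**Theorem 6** *For every $\epsilon>0$ there is an $M$ such that, for all $K\ge M$, all $m\ge1$, and all $\vec p$ with $\max_xp_x\le1/M$,*
$$\Big|\,R(\vec p,K,m)-\frac12\sum_xp_x\,f(\Delta_x^2/K)\Big|\le\epsilon.$$

**Proof:** Fix $\delta>0$. We claim that when $K$ and $1/p$ are large enough, both of the following hold for every $m\ge1$.

* **(A)** There are $d\le K$ and $P$ of degree at most $d$, with $P(0)=1$ and $\operatorname{err}_K(P)\le f(\Delta^2/K)+\delta$, such that either $d=0$ or $p\|P\|^2/\kappa_d\le\delta$.
* **(B)** There are $d\le K'\le K$, with $K'\ge1$, such that $\mathcal E_{K'}(d)\ge f(\Delta^2/K)-\delta$ and $(K'+1)\,\kappa_{d+1}(p,K')\le\delta p$.

Apply the claim at every input. By Theorem 3, $R$ exceeds the stated formula by at most $\delta/2+\sqrt{2\delta}$. By Theorem 2, it falls short by at most $\delta/2+\frac32\delta^{1/3}+\frac12M^{-1/2}$. So the claim implies the theorem.

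If the claim failed, it would fail along a sequence with $K\to\infty$ and $p\to0$. Pass to a subsequence on which $\Delta^2/K\to c\in[0,\infty]$, and on which either always $K\le\ell^{5/2}$ or always $K>\ell^{5/2}$. By Lemma 4, $f(\Delta^2/K)\to f(c)$. We show that (A) and (B) eventually hold.

*Proof of (A).* If $c=0$, take $d=0$ and $P=1$. Otherwise choose $0<c'<c''<c$ with $f(c')<f(c)+\delta/2$, and let $d=\lfloor\sqrt{c'K}\rfloor$. Lemma 4 gives polynomials with the required error and bounded norm. It remains to show that $p/\kappa_d\to0$. Lowering $m$ cannot increase $\kappa_d$, so we may lower it to the real value at which $\Delta^2/K=c''$. Then $mp\le c''/\ell$ by (10).

Suppose $K\le\ell^{5/2}$. Convexity gives $J(d)\le\sqrt{c'/c''}\,\ell$, so Lemma 5 yields $p/\kappa_d\to0$.

Suppose $K>\ell^{5/2}$. Then (10) gives $mp\ell\to c''$, so $K\rho\sim c''K/\ell\to\infty$ and $d=o(K\rho)$. By Chebyshev's inequality, $S\ge(1-o(1))K\rho$ with probability at least $1/2$. For $s\ge d$,
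$$\ln\frac1{\gamma_d(s)}=\sum_{i=1}^d\ln\Big(1+\frac{2i}{s+1-i}\Big)\le\frac{d(d+1)}{s+1-d}.$$
Therefore $\kappa_d\ge\mathbb E\gamma_d(S)\ge\frac12e^{-(c'/c''+o(1))\ell}$, and again $p/\kappa_d\to0$.

*Proof of (B).* If $c=\infty$, take $d=K'=K$. Otherwise let $K'=\min(K,\lfloor\ell^{5/2}\rfloor)$. Let $J'$ and $\Delta'$ denote $J$ and $\Delta$ computed with $K'$ in place of $K$. If $K'\ne K$, then (10) shows that both $\Delta^2/K$ and $\Delta'^2/K'$ equal $mp\ell+o(1)$. So in either case $\Delta'^2/K'\to c$ and $mp=O(1/\ell)$.

Choose a finite $c'>c$ with $f(c')>f(c)-\delta/2$, and let $d=\lfloor\sqrt{c'K'}\rfloor$. By Lemma 4, $\mathcal E_{K'}(d)\to f(c')$.

For some fixed $\theta>1$, eventually $d\ge\theta\Delta'$. Convexity then gives $J'(d)\ge\theta\ell$. By Lemma 5,
$$(K'+1)\,\kappa_{d+1}(p,K')\le e^{-\theta\ell+o(\ell)}=o(p).$$
This proves (B), and with it the theorem. ∎

## 4. Application to Internet Advertising

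Consider an ad server with $n$ equally popular pages and one slot on each. It has gone through $K$ deterministic versions, each serving $m$ impressions. A candidate policy shows, on every page, an ad that some version would have shown there. If the versions can still be run, estimator (1) has expected error at most $1/\sqrt m$. Suppose that only their logs remain.

### 4.1. The Direct Approach

The obvious estimator averages the clicks on the candidate's ad separately for each page, and guesses $1/2$ where that ad was never shown. Suppose exactly one version agrees with the candidate on each page, and the candidate's ad is always clicked. The expected error is then $\frac12(1-1/n)^m$, which tends to $1/2$ whenever $m=o(n)$. In the worst case, this method needs every version to visit a constant fraction of the pages.

### 4.2. How Long the Log Must Be

Estimator (5) does better, and Theorem 6 says by how much. Fix $\epsilon\in(0,1/2)$ and put $c_\epsilon=f^{-1}(2\epsilon)$. By (7), $c_\epsilon\sim2\ln(1/\epsilon)$ as $\epsilon\to0$. Let $m^*$ be the least $m$ for which $R\le\epsilon$.

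**Corollary 7** *Let $\vec p$ be uniform on $n$ inputs, fix $\epsilon\in(0,1/2)$, and let $n,K\to\infty$.*

*(a) If $m\le n^\alpha$ for a fixed $\alpha<1$, then $R\to1/2$.*

*(b) If $\sqrt K\ln K=o(\ln n)$, then $m^*=n^{1-(1+o(1))/\sqrt{c_\epsilon K}}$.*

*(c) If $K/\ln^2n\to\beta\in(0,\infty)$, then $m^*=(b+o(1))\,n/\ln n$, where $b>0$ is the unique solution of*
$$\int_0^{\sqrt{c_\epsilon\beta}}\operatorname{arsinh}\Big(\frac{2v}{\beta b}\Big)\,dv=1.$$

*(d) If $K/\ln^2n\to\infty$, then $m^*=(c_\epsilon+o(1))\,n/\ln n$.*

**Proof:** By Theorem 6, $R=\frac12f(\Delta^2/K)+o(1)$, with $\lambda=Km/n$ and $\ell=\ln n$. The bounds $\ln2z\le\operatorname{arsinh}z\le\ln(1+2z)$ give
$$d\big(\ln(4d/\lambda)-1\big)\le J(d)\le d\ln(1+4d/\lambda).\tag{12}$$

For (a), if $K>\ell^{5/2}$ then $\Delta^2/K\to0$ by (10). Otherwise $\lambda\le n^{\alpha-1+o(1)}$, so $\Delta=O(1)$ by (12), and again $\Delta^2/K\to0$.

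For the other parts, note that $R$ is nonincreasing in $m$ and $f$ is strictly decreasing. It therefore suffices to find, for each $c\in(0,\infty)$, a choice of $m$ with $\Delta^2/K\to c$, and then let $c$ approach $c_\epsilon$ from both sides.

In (b), take $m=\lceil n^{1-1/\sqrt{cK}}\rceil$. For $d=\Theta(\sqrt K)$, (12) gives $J(d)\sim d\ln n/\sqrt{cK}$, so $\Delta\sim\sqrt{cK}$. In (c), take $m=\lceil bn/\ln n\rceil$, where $b$ solves the stated equation with $c$ in place of $c_\epsilon$, and substitute $u=v\ln n$ in $J$. In (d), take $m=\lceil cn/\ln n\rceil$ and use (10). ∎

In regimes (c) and (d), the optimal estimator thus saves a factor of order $\ln n$ over the direct approach, and in regime (b) it saves more. By (a), however, no method reduces the requirement to a fixed power of $n$ below one once the number of versions grows.

## 5. Conclusion

Scavenging from several deterministic policies depends on knowing what those policies were. Without that knowledge, and with equal run lengths and a known input distribution, the best possible error is $\frac12\sum_xp_xf(\Delta_x^2/K)+o(1)$ as $K\to\infty$ and $\max_xp_x\to0$.

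There are several limits to this result. When the input distribution is unknown, the lower bound still applies but the estimator does not. The function $f$ is specified by (6) and bounded in (7), but we have no closed form for it. Theorem 6 also gives no rate for its $o(1)$ term, so at a particular sample size one should use Theorems 2 and 3 directly.

## References

Agarwal, A., Basu, S., Schnabel, T., & Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. *KDD*.

De, A., O'Donnell, R., & Servedio, R. (2017). Sharp bounds for population recovery. arXiv preprint.

Diaconis, P., Khare, K., & Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, *23*.

Dvir, Z., Rao, A., Wigderson, A., & Yehudayoff, A. (2012). Restriction access. *ITCS*.

Jana, S., Polyanskiy, Y., & Wu, Y. (2020). Extrapolating the profile of a finite population. arXiv:2005.10561.

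Kallus, N., Saito, Y., & Uehara, M. (2021). Optimal off-policy evaluation from multiple logging policies. *ICML*.

Koekoek, R., Lesky, P., & Swarttouw, R. (2010). *Hypergeometric orthogonal polynomials and their q-analogues*. Springer.

Langford, J., Strehl, A., & Wortman, J. (2008). Exploration scavenging. *ICML*.

Linial, N., & Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, *10*.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, *4*.

Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, *113*.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

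Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, *16*.

Strehl, A., Langford, J., Li, L., & Kakade, S. (2010). Learning from logged implicit exploration data. *NIPS*.

Szegő, G. (1975). *Orthogonal polynomials*. American Mathematical Society. Fourth edition.

Tan, J., & Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, *28*.

Wu, Y., & Yang, P. (2018). Sample complexity of the distinct elements problem. *Mathematical Statistics and Learning*, *1*.

Zeng, Z., Balakrishnan, S., Han, Y., & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
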